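# Rate-Optimal Inference for Latent Responses without Orthogonality of the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse reduced-rank regression, the right factor vectors of the coefficient matrix describe which responses each latent factor drives. Zheng, Zhou and Lv (2025) proved asymptotic normality of debiased estimators of these vectors, assuming nearly orthogonal factors and total sparsity below $n^{1/3}$. We remove the orthogonality assumption and determine how much sparsity is needed. Our estimator combines an instrumental-variable regression with estimates of three small Gram matrices. A first variant treats strongly orthogonal factors. It keeps the limiting variance of the earlier estimator and, up to logarithms, allows sparsity $n^{1/2}$ for every contrast and sparsity $n$ for contrasts with small loadings. A second variant allows arbitrarily correlated factors and reaches the same sparsity for sub-Gaussian designs. Neither needs a minimum-signal condition or a consistent estimate of the noise covariance matrix. For fixed rank, a minimax lower bound matches our rate up to constants when the number of features is at least a power greater than two of the feature sparsity.

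## 1 Introduction

Multi-response regression with a sparse, low-rank coefficient matrix is a standard model for learning many related tasks at once. The model is
$$Y=XC+E,\qquad C=LDR^T=\sum_{j=1}^r d_j\mathbf l_j\mathbf r_j^T,$$
where $Y$ is $n\times q$, $X$ is a fixed $n\times p$ design, and $LDR^T$ is the singular value decomposition (SVD) of $C$. We assume that $C$ has at most $s_u\le p$ nonzero rows and at most $s_v\le q$ nonzero columns. Estimation in such models is studied in [4, 20], and inference on the left factors in [23]. With $\bar X=n^{-1/2}X$ and $\hat\Sigma=\bar X^T\bar X$, our target is a contrast $a^Tv_k$ of the right factor vector
$$v_k=d_k(\mathbf l_k^T\hat\Sigma\mathbf l_k)^{1/2}\,\mathbf r_k .$$

The best results we know for this target are those of the SOFARI-R paper [24]. Let $s$ be the total number of nonzero entries in $L$, $D$ and $R$. Theorem 1 of [24] requires the factor correlations $\mathbf l_j^T\hat\Sigma\mathbf l_k$ to be $o(n^{-1/2})$, and requires $\|a\|_0^{1/2}s^{3/2}\log(pq)=o(\sqrt n)$. Its Theorem 3 weights the correlations by singular values. In exchange it needs stronger sparsity, a sparse approximate inverse of $\hat\Sigma$ and a minimum-signal condition. For $r\ge2$ and singular values of constant order, both orthogonality conditions fail even for a standard Gaussian design, whose factor correlations have exact order $n^{-1/2}$.

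We introduce an instrumental-variable Gram (IVG) estimator that avoids these restrictions. For a unit vector $a$, put
$$\tau=\|R^Ta\|,\qquad \psi(s,m)=s\log(1+\sqrt m/s).$$
Suppose that $r$ and $1/d_r$ are bounded and that $s_u\log(ep/s_u)+s_v\log(eq/s_v)=o(n)$. The error of our estimator of $a^Tv_k$ is then a centered normal variable plus
$$o_p(n^{-1/2})+O_p\Big(\tau\,\frac{s_u\log(ep/s_u)+\mathbf 1(r\ge2)\,\psi(s_v,q)}{n}\Big).\tag{1}$$
For strongly orthogonal factors this holds for every design with bounded sparse eigenvalues. For arbitrary factors it holds when $\hat\Sigma$ has a good approximate inverse, as it does for sub-Gaussian designs. The last term in (1) cannot be improved when $p\ge s_u^{2+\varepsilon}$. Table 1 compares the results.

**Table 1.** Comparison for bounded rank and singular values of constant order. Remainder bounds are multiplied by $\sqrt n$.

| | SOFARI-R [24] | This paper |
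|---|---|---|
| Factor correlations | $o(n^{-1/2})$ | unrestricted |
| Remainder bound, strongly orthogonal factors | $\Vert a\Vert_0^{1/2}s^{3/2}\log(pq)/\sqrt n$ | at most $o(1)+\tau s\log(pq)/\sqrt n$ |
| Remainder bound, approximate inverse of [24] | at least $s_u^{1/2}s^{3/2}\log(pq)/\sqrt n$ | at most $s^{3/2}\log(pq)/\sqrt n$ |
| Correlated factors, sub-Gaussian design | not covered | at most $o(1)+\tau s\log(pq)/\sqrt n$ |
| Minimum-signal condition | in its Theorem 3 | none |
| Consistent noise covariance estimate | needed | not needed |
| Lower bound | none | Theorem 5 |

In related models, debiased sparse PCA [16] and sparse CCA [18] treat the leading direction and need sparsity below $\sqrt n$. Sample splitting is used for inference in low-rank models in [7]. In spiked models without sparsity, the bias of a linear form is known to scale with its overlap with the signal vectors [1, 17]. The factor $\tau$ in (1) is a counterpart of that fact.

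Several ingredients are borrowed. Instrumental variables for factor loadings are classical [13], and projection on rough weights appears in [11]. Splitting Gaussian data after an orthogonal transformation is from [10], and cross-fitting is from [6]. The bias correction for inner products of regression vectors is from [12]. The rate $\psi$ is that of sparse quadratic functional estimation [8]. Our lower bound uses the priors of [3, 15, 22] and the testing argument for interval length used in [5]. What we add is the exact reduction of $v_k$ to three Gram matrices, a perturbation bound for it that is free of $d_1/d_r$, and the resulting sharp theory.

Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\operatorname{sym}M=(M+M^T)/2$. All parameters may depend on $n$. Constants hidden in $\lesssim$, $O$ and $O_p$ depend only on the constants in the stated conditions.

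## 2 Instrumental-variable Gram inference for latent responses

### 2.1 IVG$_s$ under strongly orthogonal factors

Let $\bar XC=\sum_{j=1}^r\sigma_ju_j^\circ\mathbf r_j^{\circ T}$ be the SVD of the scaled mean matrix, and put $v_k^\circ=\sigma_k\mathbf r_k^\circ$. The first variant estimates $v_k^\circ$, which is within $o(n^{-1/2})$ of $v_k$ under strong orthogonality.

For positive definite $r\times r$ matrices $K,G,S$, let $x$ be an eigenvector of $KG$ for its $k$th largest eigenvalue, normalized by $x^TGx=1$. Define, up to sign,
$$g_k(K,G,S)=(x^TGSGx)^{1/2}\,x .\tag{2}$$

**Proposition 1.** *Suppose that $C$ and $\bar XC$ each have $r$ distinct positive singular values. Let $B$ be any $q\times r$ matrix with $R^TB$ invertible, and put*
$$A=CB,\quad \Gamma=R(B^TR)^{-1},\quad K=A^TA,\quad G=\Gamma^T\Gamma,\quad S=A^T\hat\Sigma A .$$
*Then $C=A\Gamma^T$, $v_k=\pm\Gamma g_k(K,G,S)$ and $v_k^\circ=\pm\Gamma g_k(S,G,S)$.*

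These identities are exact for every such $B$, so a rough estimate of $R$ can serve as $B$ without causing bias.

To obtain independent samples from a fixed design, draw a Haar orthogonal $n\times n$ matrix $O$ independently of the data. Divide its rows into blocks $O_1,\dots,O_4$ of sizes $n_f$ with $|n_f-n/4|<1$, and put
$$(X_f,Y_f,E_f)=2n^{-1/2}(O_fX,O_fY,O_fE),\qquad \Sigma_f=X_f^TX_f .$$
Taking $r$, $s_u$ and $s_v$ as given, one *round* consists of four steps.

1. From block 1, compute a rank-$r$ estimate $\tilde C$, with left and right singular vector matrices $\tilde L$ and $B$. Compute an estimate $\tilde A$ of $CB$ by sparse regression of $Y_2B$ on $X_2$.
2. Let $\Pi$ be the coordinate projector onto the $q_0=\min(q,2s_v^2)$ responses $j$ with the largest scores $\|\tilde L^TX_2^TY_2e_j\|$.
3. For $f=3,4$, regress $Y_f$ on $Y_fB$ with instruments $X_f\tilde A$:
$$\hat\Gamma_f^T=(\tilde A^TX_f^TY_fB)^{-1}\tilde A^TX_f^TY_f,\qquad \hat G=\operatorname{sym}(\hat\Gamma_3^T\Pi\hat\Gamma_4).$$
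4. With $\Psi=X_3^T(Y_3B-X_3\tilde A)$, put
$$\hat S=\tilde A^T\hat\Sigma\tilde A+2\operatorname{sym}(\tilde A^T\Psi).$$

The round returns $\hat\Gamma_3g_k(\hat S,\hat G,\hat S)$, or zero if this is undefined. We run four rounds, shifting the block labels cyclically. In each round we choose the sign of $x$ in (2) so that $Bx$ has nonnegative inner product with its first-round value. The IVG$_s$ estimator $\hat v_k$ is the average of the four outputs.

The targets are identified only up to sign. All results refer to the global sign for which the first-round $Bx$ has nonnegative inner product with the target. This sign does not depend on $a$.

### 2.2 IVG under arbitrarily correlated factors

For correlated factors we also estimate $K$. Given a $p\times p$ matrix $\Theta$ that depends only on the design, put
$$\hat K=\tilde A^T\tilde A+2\operatorname{sym}(\tilde A^T\Theta\Psi).$$
The IVG estimator is defined as above, with each round returning $\hat\Gamma_3g_k(\hat K,\hat G,\hat S)$.

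When the features are not sparse and $p=o(n)$, we take $s_u=p$ and $\hat A_f=\Sigma_f^{-1}X_f^TY_fB$, and use instead
$$\hat K=\operatorname{sym}(\hat A_3^T\hat A_4),\qquad \hat S=\operatorname{sym}(\hat A_3^T\hat\Sigma\hat A_4).\tag{3}$$

## 3 Asymptotic properties

### 3.1 Technical conditions

Let $\mathcal S$ be the set of unit vectors in $\mathbb R^p$ with at most $2s_u$ nonzero entries. Put $T=L^T\hat\Sigma L$ and
$$d_0=\min(1,d_r),\qquad \gamma_u^2=\frac{rs_u\log(ep/s_u)}n,\qquad \gamma_v^2=\frac{rs_v\log(eq/s_v)}n .$$

**Definition 1 (Initial estimates).** The estimates in Step 1 are *acceptable with rate* $\gamma\ge\gamma_u+\gamma_v$ if, in each round, both have at most $s_u$ nonzero rows, $\tilde C$ has rank at most $r$, and
$$\|\tilde C-C\|_F=O_p(\gamma),\qquad \|\tilde A-CB\|_F=O_p(\gamma_u).$$

**Definition 2 (Approximate inverse).** The size and the error of $\Theta$ are
$$\omega=\max\Big\{1,\ \sup_{x\in\mathcal S}\|\bar X\Theta^Tx\|\Big\},\qquad \mu=\sup_{x,y\in\mathcal S}|x^T(\Theta\hat\Sigma-I)y| .$$

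**Condition 1.** The rows of $E$ are independent $N(0,\Sigma_e)$ vectors, and $\|\Sigma_e\|$ is bounded.

**Condition 2.** For constants $0<\rho_l\le1\le\rho_u$, we have $\rho_l\le x^T\hat\Sigma x\le\rho_u$ for all $x\in\mathcal S$.

**Condition 3.** For a constant $\delta>0$, we have $d_{j+1}\le(1-\delta)d_j$ for all $j<r$.

**Condition 4 (Strong orthogonality).** Both $d_1$ and $1/d_r$ are bounded, $\|v_{j+1}\|\le(1-\delta)\|v_j\|$ for all $j<r$, and $\max_{i\ne j}|T_{ij}|=o(n^{-1/2})$.

Condition 4 is used only in Corollary 1. Conditions 1–4 of [24] imply ours, when its Condition 2 is read as the two-sided sparse eigenvalue bound that its proofs use. The next two propositions show that the definitions can be met.

**Proposition 2.** *Assume Conditions 1–2 and $\gamma_u\to0$. Let $\tilde C$ be the least squares estimate under the rank, row and column constraints, and let $\tilde A$ be the least squares estimate under the row constraint. These are acceptable with rate $\gamma_u+\gamma_v$.*

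Penalized estimates can also be used when their error bounds apply to the blocks. Keeping the $s_u$ largest rows of an estimate at most doubles its Frobenius error, and so does then keeping its $r$ leading singular components.

**Proposition 3.** *(a) Suppose, as in [24], that $\|I-\Theta\hat\Sigma\|_{\max}\lesssim\sqrt{\log p/n}$ and that each row $\theta_i^T$ of $\Theta$ satisfies $\|\bar X\theta_i\|\lesssim1$. Then $\omega\lesssim\sqrt{s_u}$ and $\mu\lesssim s_u\sqrt{\log p/n}$.*

*(b) Suppose that the rows of $X$ are i.i.d., centered, and of bounded sub-Gaussian norm, with covariance $\Sigma$ satisfying $\|\Sigma^{-1}\|\lesssim1$. If $\gamma_u\to0$, then Condition 2 holds with probability tending to one, and $\Theta=\Sigma^{-1}$ has $\omega=O_p(1)$ and $\mu=O_p(\gamma_u)$.*

In (b), $\Sigma^{-1}$ need not be known or sparse. The function $\Theta\mapsto\omega+\mu/\gamma_u$ is convex and involves only $X$, and any near-minimizer satisfies the same bounds.

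### 3.2 Asymptotic theory of IVG$_s$

Fix a unit vector $a$. Let $a_\perp=(I-RR^T)a$ and $\alpha_j^\circ=a^T\mathbf r_j^\circ$, and define
$$\Phi^\circ=u_k^\circ(a_\perp+\alpha_k^\circ\mathbf r_k^\circ)^T+\sum_{j\ne k}\frac{\sigma_k\alpha_j^\circ}{\sigma_k^2-\sigma_j^2}\big(\sigma_ju_j^\circ\mathbf r_k^{\circ T}+\sigma_ku_k^\circ\mathbf r_j^{\circ T}\big),$$
$$\kappa_n=\frac{r\{s_u\log(ep/s_u)+\mathbf 1(r\ge2)\psi(s_v,q)\}}{d_0\sqrt n}.$$

**Theorem 1.** *Assume Conditions 1–2, and Condition 3 with $\sigma_j$ in place of $d_j$. Let the initial estimates be acceptable, with $r\gamma/d_0\to0$. Then, for every unit vector $a$, the IVG$_s$ estimator satisfies*
$$\sqrt n\,a^T(\hat v_k-v_k^\circ)=\langle\Phi^\circ,E\rangle+O_p\big(r\gamma/d_0+\tau\kappa_n\big),$$
*where $\langle\Phi^\circ,E\rangle\sim N(0,\nu_k^2)$ with $\nu_k^2=\operatorname{tr}(\Phi^\circ\Sigma_e\Phi^{\circ T})$.*

**Corollary 1.** *Assume Conditions 1, 2 and 4, and let the initial estimates be acceptable. If $\gamma+\tau\kappa_n\to0$, then*
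$$\sqrt n\,a^T(\hat v_k-v_k)=\langle\Phi^\circ,E\rangle+o_p(1).$$
*The variance $\nu_k^2$ differs by $o(1)$ from the variance in Theorem 1 of [24].*

With the estimates of Proposition 2, the condition $s\log(pq)=o(\sqrt n)$ therefore suffices for every contrast, sparse or dense. Less is needed in many cases:

- For a response that loads on no factor, $\tau=0$, and $s\log(pq)=o(n)$ suffices.
- If the loadings are spread out, so that $\max_j\|R^Te_j\|\lesssim s^{-1/2}$, then $s\log^2(pq)=o(n)$ suffices for every individual response.
- Since $\psi(s_v,q)\le\sqrt q$, no response sparsity is needed when $q=o(n)$.

### 3.3 Asymptotic theory of IVG

Let $\alpha=R^Ta$, $u_j=T_{jj}^{-1/2}\bar X\mathbf l_j$ and $w_j=\bar X\Theta^T\mathbf l_j$. Define
$$\Phi=T_{kk}^{1/2}\,\bar XLT^{-1}e_k\,a_\perp^T+\alpha_ku_k\mathbf r_k^T+\sum_{j\ne k}\lambda_j\big(d_jw_j\mathbf r_k^T+d_kw_k\mathbf r_j^T\big),\tag{4}$$
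$$\lambda_j=\frac{d_kT_{kk}\alpha_j+d_jT_{kj}\alpha_k}{T_{kk}^{1/2}(d_k^2-d_j^2)},\qquad \kappa_n'=\sqrt n\,\mu\gamma_u+\omega\kappa_n+\frac{\omega^2r^2}{d_0\sqrt n}.$$

**Theorem 2.** *Assume Conditions 1–3. Let the initial estimates be acceptable, with $\epsilon_n=r\omega\gamma/d_0\to0$. Then, for every unit vector $a$, the IVG estimator satisfies*
$$\sqrt n\,a^T(\hat v_k-v_k)=\langle\Phi,E\rangle+O_p(\epsilon_n+\tau\kappa_n'),$$
*where $\langle\Phi,E\rangle\sim N(0,\nu_k^2)$ with $\nu_k^2=\operatorname{tr}(\Phi\Sigma_e\Phi^T)$.*

The factor correlations may be of constant order, and the remainder does not involve $d_1/d_r$. For the designs of Proposition 3(b), $\kappa_n'$ has the order of $\kappa_n$, which gives (1).

With the approximate inverse of [24], Propositions 2 and 3(a) bound the remainder by a multiple of $r^2s^{3/2}\log(pq)/(d_0\sqrt n)$. The bound in Theorem 3 of [24] is larger by a factor of order at least $s_u^{1/2}$, and it needs Conditions 5 and 6 of that paper.

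Next we estimate the variance. Let $\tilde\Phi$ be $\Phi$ (or $\Phi^\circ$) with the first-round $\tilde C$ in place of $C$, and put
$$\hat\nu_k=\|(Y_2-X_2\tilde C)\tilde\Phi^T\|_F .$$

**Theorem 3.** *Under the conditions of Theorem 2, $\hat\nu_k-\nu_k=O_p(\epsilon_n)$. The same holds under the conditions of Theorem 1, with $\omega=1$.*

Normal intervals with standard error $\hat\nu_k/\sqrt n$ thus have asymptotically exact coverage when the remainder vanishes and $\nu_k$ is bounded away from zero. The $a_\perp$ component of $\Phi$ or $\Phi^\circ$ shows that $\nu_k^2\ge(1-\tau^2)\lambda_{\min}(\Sigma_e)$.

**Theorem 4.** *Let $s_u=p$ and use the estimates (3). Then Theorems 2 and 3 hold with $\Theta=\hat\Sigma^{-1}$ and with $\kappa_n'$ replaced by*
$$\frac{r\{r+\sqrt p+\mathbf 1(r\ge2)\psi(s_v,q)\}}{d_0\sqrt n}.$$

For bounded $r$ and $1/d_r$, the remainder therefore vanishes for every contrast when $p+q=o(n)$, without any sparsity.

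### 3.4 Minimax lower bound

Fix $r\ge k\ge1$. In this subsection $d_0,\tau\in(0,1]$ index a class. Let $\mathcal P$ consist of the pairs $(C,\Sigma_e)$ such that $C$ has rank $r$, at most $s_u$ nonzero rows and at most $s_v$ nonzero columns, and
$$d_r\ge d_0,\qquad d_{j+1}\le d_j/2,\qquad \|R^Te_1\|\le\tau,\qquad I/2\preceq\Sigma_e\preceq I .$$
We use the sign-free target $\vartheta=|e_1^Tv_k|$, and put
$$\mathcal R_n=\frac1{\sqrt n}+\tau\,\frac{\psi(s_u,p)+\mathbf 1(r\ge2)\psi(s_v,q)}{nd_0}.$$

**Theorem 5.** *Let $s_u,s_v\ge2r+2$ and $\gamma_u+\gamma_v=o(d_0)$. There are constants $c,c_0>0$, depending only on $r$, such that for all large $n$ some design satisfies*
$$\sup_{x,y\in\mathcal S}|x^T(\hat\Sigma-I)y|\le c\gamma_u\tag{5}$$
*and*
$$\inf_{\hat\vartheta}\sup_{\mathcal P}\ \mathbb P\big(|\hat\vartheta-\vartheta|\ge c_0\mathcal R_n\big)\ge3/8 .$$
*For this design, every interval with coverage at least $3/4$ on $\mathcal P$ has maximal expected length at least $c_0\mathcal R_n$. Both claims remain true when $\mathcal P$ is restricted to exactly orthogonal factors, that is, to diagonal $T$.*

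On every design satisfying (5), Theorem 2 applies with $\Theta=I$, $\omega\lesssim1$ and $\mu\lesssim\gamma_u$. With the estimates of Proposition 2, it holds uniformly over $\mathcal P$. If $p\ge s_u^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\psi(s_u,p)\asymp s_u\log(ep/s_u)$. In that case **the minimax rate is $\mathcal R_n$, and IVG attains it**. Theorem 4 gives the same conclusion when $s_u=p$.

## 4 Discussions

Orthogonality of the factors is not needed for inference on latent responses. The limit on root-$n$ inference comes from quadratic functionals, whose errors enter in proportion to the loading norm $\tau$.

The results have several limits.

- The bounds are not shown to match in the remaining range $s_u<p\le s_u^{2+o(1)}$. The lower bound is proved for a particular design, and the dependence on a growing rank is not optimized.
- Our rates are statistical. We give no polynomial-time algorithm for the estimates in Proposition 2 or for the minimization that follows Proposition 3.
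- The estimator is randomized, takes the rank and sparsity bounds as inputs, and uses Gaussian noise to make the blocks independent.
- We do not compare the variance in Theorem 2 with that in Theorem 3 of [24], which relies on support recovery. We report no numerical experiments.

---

# Supplementary Material

We use three facts throughout.

First, given $O$, the matrices $E_f$ are independent, with independent $N(0,4\Sigma_e/n)$ rows. If $M$ and $N$ are functions of $O$ and of the other blocks, then conditionally on these,
$$\mathbb E\|M^TE_fN\|_F^2=\frac4n\|M\|_F^2\operatorname{tr}(N^T\Sigma_eN)\lesssim\frac{\|M\|_F^2\|N\|_F^2}n.\tag{A.1}$$

Second, suppose that a singular value $d_j>0$ is at distance at least $\delta d_j$ from the other singular values, where $\delta\le1$. After adding a matrix $H$, and with a suitable joint choice of sign, the perturbed singular triple satisfies
$$|\tilde d_j/d_j-1|+\|\tilde{\mathbf l}_j-\mathbf l_j\|+\|\tilde{\mathbf r}_j-\mathbf r_j\|\lesssim\|H\|/d_j .\tag{A.2}$$
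This is Weyl's inequality [2] and the Davis–Kahan theorem [19], applied to the symmetric dilation.

Third, since $r\le s_u$ and $\psi(s,m)\le s\log(em/s)$ for $s\le m$,
$$r/\sqrt n\le\gamma_u,\qquad r\psi(s_v,q)/n\le\gamma_v^2 .\tag{A.3}$$

## A Proofs of Theorems 1–5 and Propositions 1–3

### A.1 Proofs of Theorems 1 and 2

We prove Theorem 2 and then give the changes for Theorem 1. Put
$$b=\kappa_n'/\sqrt n,\qquad \eta=\omega r/\sqrt n+b .$$
Condition 2 gives $\mu\lesssim\omega$. Together with (A.3) and $\epsilon_n\to0$, this yields
$$\eta\lesssim\omega\gamma=o(d_0),\qquad \eta^2/d_0\lesssim b .\tag{A.4}$$
Steps 1–5 concern a single round.

**Step 1: normalization.** Since $\tilde C(I-BB^T)=0$ and $(I-\tilde L\tilde L^T)\tilde C=0$,
$$\|(I-BB^T)R\|_F+\|(I-\tilde L\tilde L^T)L\|_F\le2\|\tilde C-C\|_F/d_r=O_p(\gamma/d_0).\tag{A.5}$$
Hence $J=R^TB$ has $\|J^{-1}\|=1+o_p(1)$.

Replace $(B,\tilde A)$ by $(BJ^{-1},\tilde AJ^{-1})$. This changes $(\hat\Gamma_f,\hat K,\hat G,\hat S)$ into
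$$(\hat\Gamma_fJ^T,\ J^{-T}\hat KJ^{-1},\ J\hat GJ^T,\ J^{-T}\hat SJ^{-1}).\tag{A.6}$$
The vector $x$ in (2) becomes $J^{-T}x$ and the scalar factor is unchanged. So the output of the round is unchanged, and we make this replacement for the analysis.

For the original $B$, we have $BJ^{-1}-R=(I-RR^T)BJ^{-1}$ and $\|(I-RR^T)B\|_F=\|(I-BB^T)R\|_F$. After the replacement, therefore,
$$R^TB=I,\qquad CB=LD,\qquad \|B-R\|_F=O_p(\gamma/d_0).$$
Write $\tilde A=LD+\Delta=\Lambda D$. Then
$$\|\Delta\|_F=O_p(\gamma_u),\qquad \|\Lambda-L\|_F=O_p(\gamma_u/d_0).$$
The matrices $L,\Lambda,\Delta$ are supported on a common set of at most $2s_u$ rows. The matrices $B,\Lambda,\Delta,\Pi$ depend only on $(O,E_1,E_2)$.

**Step 2: the instrumental-variable estimate.** For $f=3,4$, let
$$Z_f=X_f\Lambda,\qquad Q_f=Z_f^TX_fL+Z_f^TE_fBD^{-1},\qquad P=I-RB^T .$$
Then $Z_f^TY_fB=Q_fD$ and $Z_f^TY_f=Q_fDR^T+Z_f^TE_fP^T$. This gives the exact identity
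$$N_f:=(\hat\Gamma_f-R)D=PE_f^TZ_fQ_f^{-T}.$$
Lemma 1, (A.1) and (A.3) give $\|Q_f-T\|=O_p(\gamma_u/d_0)$, so $\|Q_f^{-1}\|=O_p(1)$. Also $P^Ta=a_\perp-(B-R)\alpha$. By (A.1),
$$N_3^Ta=T^{-1}L^TX_3^TE_3a_\perp+O_p(\epsilon_n/\sqrt n),\qquad \|N_3^Ta\|=O_p(\sqrt{r/n}).\tag{A.7}$$

**Step 3: the response Gram matrix.** Let $\Pi^\perp=I-\Pi$. Substituting $\hat\Gamma_fD=RD+N_f$ gives $D\hat GD=D^2+2\operatorname{sym}(DF_G)$, where
$$2F_G=R^T\Pi(N_3+N_4)+D^{-1}\big(N_3^T\Pi N_4-DR^T\Pi^\perp RD\big).$$
Lemma 2 gives $\|\Pi^\perp RD\|_F^2=O_p(r\psi(s_v,q)/n)$. By (A.3), the matrix
$$R^T\Pi P=(R-B)^T-R^T\Pi^\perp P$$
therefore has Frobenius norm $O_p(\gamma/d_0)$. So (A.1) gives $\|R^T\Pi N_f\|=O_p(\epsilon_n/\sqrt n)$.

Next, $\|P^T\Pi P\|_F=O_p(\sqrt{q_0})$ and $\sqrt{q_0}\lesssim\psi(s_v,q)$. Applying (A.1) to $E_4$ and then to $E_3$ gives $\|N_3^T\Pi N_4\|=O_p(r\sqrt{q_0}/n)$. Hence
$$\|F_G\|=O_p\Big(\frac{\epsilon_n}{\sqrt n}+\frac{r\psi(s_v,q)}{nd_0}\Big)=o_p(d_0).\tag{A.8}$$

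**Step 4: the feature Gram matrices.** We have
$$\Psi=X_3^TE_3B-\Sigma_3\Delta,\qquad \tilde A^T\tilde A=D^2+2\operatorname{sym}(\tilde A^T\Delta)-\Delta^T\Delta,$$
and the analogous identity for $\tilde A^T\hat\Sigma\tilde A$. Thus $\hat K=D^2+2\operatorname{sym}(DF_K)$ and $\hat S=DTD+2\operatorname{sym}(DF_S)$, where
$$F_K=\Lambda^T\Theta X_3^TE_3B+\Lambda^T(I-\Theta\Sigma_3)\Delta-\tfrac12D^{-1}\Delta^T\Delta,$$
$$F_S=\Lambda^TX_3^TE_3B+\Lambda^T(\hat\Sigma-\Sigma_3)\Delta-\tfrac12D^{-1}\Delta^T\hat\Sigma\Delta .$$
Put $F_K^0=L^T\Theta X_3^TE_3R$ and $F_S^0=L^TX_3^TE_3R$.

We have $\|X_3\Theta^Tx\|\le2\omega$ on $\mathcal S$. By (A.1), $F_K^0$ and $F_S^0$ are $O_p(\omega r/\sqrt n)$, and they differ from the first terms of $F_K$ and $F_S$ by $O_p(\epsilon_n/\sqrt n)$. The second terms are $O_p\{(\mu+\omega\gamma_u)\gamma_u\}$ by Lemma 1. The third terms are $O_p(\gamma_u^2/d_0)$. Therefore
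$$\|F_K-F_K^0\|+\|F_S-F_S^0\|=O_p(\epsilon_n/\sqrt n+b).\tag{A.9}$$

**Step 5: expansion of one round.** Let $\hat g=g_k(\hat K,\hat G,\hat S)$ and $g=d_kT_{kk}^{1/2}e_k$, so that $v_k=Rg$. If $r\ge2$, then $F_K,F_G,F_S$ are all $O_p(\eta)$. Lemma 3, with (A.4), (A.8) and (A.9), gives
$$\hat g-g=\mathcal L(F_K^0,F_S^0)+O_p(\epsilon_n/\sqrt n+b),\qquad \|\hat g-g\|=O_p(\eta),\tag{A.10}$$
where $\mathcal L$ is the linear map defined in that lemma.

If $r=1$, then $\hat G>0$ with probability tending to one by (A.8), and $\hat g=\hat S^{1/2}$ does not depend on $\hat G$. We may then apply Lemma 3 with $F_G=0$, and (A.10) again holds.

Now decompose
$$a^T(\hat\Gamma_3\hat g-v_k)=T_{kk}^{1/2}a^TN_3e_k+\alpha^T(\hat g-g)+a^TN_3D^{-1}(\hat g-g).$$
The last term is $O_p(\sqrt{r/n}\,\eta/d_0)=O_p(\epsilon_n/\sqrt n)$. Insert (A.7) and (A.10) in the other two terms, and use $\|\alpha\|=\tau$ and $(F_K^0)_{ij}=(2O_3w_i)^TE_3\mathbf r_j$. Comparison with (4) yields
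$$a^T(\hat\Gamma_3\hat g-v_k)=\langle2O_3\Phi,E_3\rangle+O_p(\epsilon_n/\sqrt n+\tau b).\tag{A.11}$$

**Step 6: averaging.** Equation (A.11) uses the sign for which the normalized eigenvector $x'$ equals $e_k+o_p(1)$. In the original coordinates, $Bx=BB^TRx'=\mathbf r_k+o_p(1)$ by (A.5). So the sign rule selects this sign in all four rounds with probability tending to one. Each block plays the third role once, and
$$\frac14\sum_{f=1}^4\langle2O_f\Phi,E_f\rangle=n^{-1/2}\langle\Phi,E\rangle .$$
The matrix $\Phi$ is deterministic, so Theorem 2 follows from Condition 1.

**Changes for Theorem 1.** After (A.5), use the factorization $C=LDR^T$ with
$$D=\operatorname{diag}(\sigma_j),\qquad R=(\mathbf r_1^\circ,\dots,\mathbf r_r^\circ),\qquad L=CRD^{-1}.$$
By Condition 2, the column spaces of $L$ and $R$ are unchanged, the singular values of $L$ lie in $[\rho_u^{-1/2},\rho_l^{-1/2}]$, and $\sigma_r\ge\rho_l^{1/2}d_r$. Moreover $T=I$.

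The identity $L^TL=I$ was needed only in the expansion of $\hat K$. Here $\hat K$ is replaced by $\hat S=D^2+2\operatorname{sym}(DF_S)$. So Steps 1–6 apply with $F_K=F_S$, $w_j=u_j^\circ$, $\omega=1$ and $\mu=0$. Then $\kappa_n'\le2\kappa_n$ and (4) reduces to $\Phi^\circ$. ∎

### A.2 Proof of Corollary 1

Conditions 2 and 4 imply that $r$ is bounded. Write $\bar XC=UV^T$ with $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$. Since $\|U^TU-I\|=o(n^{-1/2})$, the orthonormal matrix $\bar U=U(U^TU)^{-1/2}$ satisfies $\|U-\bar U\|=o(n^{-1/2})$.

The matrix $\bar UV^T$ has singular values $\|v_j\|$ and scaled right singular vectors $v_j$. By (A.2),
$$\|v_j^\circ-v_j\|+\|u_j^\circ-u_j\|=o(n^{-1/2}),$$
and the $\sigma_j$ eventually satisfy Condition 3 with $\delta/2$. The expansion now follows from Theorem 1.

The Gaussian term in Theorem 1 of [24] is $a^TW(E^Tu_k-MEv_k)$, where
$$M=-\|v_k\|^{-2}V_{-k}U_{-k}^T,\qquad W=(I-Mu_kv_k^T+MU_{-k}V_{-k}^T)^{-1},$$
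and the subscript $-k$ deletes column $k$. Evaluated at $(u_j^\circ,v_j^\circ)_{j\le r}$, the matrix $W$ equals
$$I+\sum_{j\ne k}\frac{\sigma_j^2}{\sigma_k^2-\sigma_j^2}\mathbf r_j^\circ\mathbf r_j^{\circ T},$$
and the Gaussian term equals $\langle\Phi^\circ,E\rangle$. This $W$ has bounded norm, so the coefficient matrix of $E$ is Lipschitz in $(U,V)$ near that point, in Frobenius norm. The two variances therefore differ by $o(1)$. ∎

### A.3 Proof of Theorem 3

Condition 3 gives $\sum_jd_j^{-1}\lesssim d_r^{-1}$. So the errors (A.2) for $\tilde C$, summed over $j$, are $O_p(\gamma/d_0)$. The sign choices change $\tilde\Phi$ at most by an overall sign, which does not affect $\hat\nu_k$.

The numbers $\lambda_jd_j$ and $\lambda_jd_k$ are bounded Lipschitz functions of $\alpha$, $T$ and $\log(d_j/d_k)$ on the range allowed by Conditions 2–3. Also $\|w_j\|\le\omega$ and $\|\tilde w_j-w_j\|\le\omega\|\tilde{\mathbf l}_j-\mathbf l_j\|$. Summing the $r+1$ terms of (4) gives
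$$\|\Phi\|_F\lesssim r\omega,\qquad \|\tilde\Phi-\Phi\|_F=O_p(\epsilon_n).$$
The same argument applies to $\Phi^\circ$, using (A.2) for $\bar X\tilde C$.

Since $\tilde\Phi$ depends only on $(O,E_1)$, (A.1) gives
$$\big|\hat\nu_k-\|E_2\Phi^T\|_F\big|\le\|X_2(\tilde C-C)\|_F\|\tilde\Phi\|_F+\|E_2(\tilde\Phi-\Phi)^T\|_F=O_p(\epsilon_n).$$
Finally, $\|E_2\Phi^T\|_F^2$ is a sum of $n_2$ independent terms, each with mean $4\nu_k^2/n$ and variance at most twice the squared mean. Hence
$$\|E_2\Phi^T\|_F-\nu_k=O_p(\nu_k/\sqrt n)=O_p(\epsilon_n).\qquad∎$$

### A.4 Proof of Theorem 4

Here $\mathcal S$ is the whole unit sphere, $\omega\lesssim1$ and $\mu=0$. Lemma 1 gives $\|\Sigma_f^{-1}-\hat\Sigma^{-1}\|=O_p(\gamma_u)$. Define $b$ and $\eta$ from the new $\kappa_n'$. Both (A.4) and (A.6) still hold, so only Step 4 changes.

We have $\hat A_f=LD+\Xi_f$ with $\Xi_f=\Sigma_f^{-1}X_f^TE_fB$. We may therefore take
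$$2F_K=L^T(\Xi_3+\Xi_4)+D^{-1}\Xi_3^T\Xi_4,\qquad 2F_S=L^T\hat\Sigma(\Xi_3+\Xi_4)+D^{-1}\Xi_3^T\hat\Sigma\Xi_4 .$$
By (A.1),
$$L^T\Xi_f=L^T\Theta X_f^TE_fR+O_p(\epsilon_n/\sqrt n),\qquad L^T\hat\Sigma\Xi_f=L^TX_f^TE_fR+O_p(\epsilon_n/\sqrt n).$$
Both $\Xi_3^T\Xi_4$ and $\Xi_3^T\hat\Sigma\Xi_4$ have the form $B^TE_3^TME_4B$, where $M$ depends only on $O$ and $\|M\|_F=O_p(\sqrt p)$. Two applications of (A.1) bound them by $O_p(r\sqrt p/n)$.

Thus (A.9) holds with $F_K^0$ and $F_S^0$ averaged over blocks 3 and 4. The average over the four rounds is again $n^{-1/2}\langle\Phi,E\rangle$. The proof of Theorem 3 is unchanged. ∎

### A.5 Proof of Theorem 5

Suppose that a null law and a mixture of alternatives, all in $\mathcal P$, are within total variation distance $1/4$. Suppose also that $\vartheta$ under each alternative exceeds its null value by at least $h$.

Any test then has error probabilities summing to at least $3/4$. So any estimator errs by at least $h/2$ with probability at least $3/8$ at some parameter. Under the null, an interval with coverage $3/4$ contains the null value with probability at least $3/4$, and some alternative value with probability at least $1/2$. Its expected length is therefore at least $h/4$.

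It suffices to build such a pair for each of the three terms of $\mathcal R_n$, on a common design. Take
$$X=\begin{pmatrix}\sqrt n\,I_r&0\\0&X'\end{pmatrix},$$
where $X'$ is chosen in part (ii). For $i\le r$, $t\in[0,1]$ and $d\ge d_0$, let $C(i,t,d)=\sum_jd_je_j\mathbf r_j^T$, with
$$d_j=3^{r-j+1}d,\qquad \mathbf r_i=te_1+\sqrt{1-t^2}\,e_{i+1},\qquad \mathbf r_j=e_{j+1}\quad(j\ne i).$$
Unless stated otherwise, $\Sigma_e=I$. Perturbations of norm $o(d_0)$ preserve the constraints on the $r$ leading singular values. The function $\psi$ increases in both arguments and satisfies $\psi(s/2,m/4)=\psi(s,m)/2$. So removing $r+1$ coordinates from both arguments below costs at most a factor of two.

**(i) The parametric term.** Let $d=\max\{d_0,1/(\tau\sqrt n)\}$ and $t=1/(10d_k\sqrt n)\le\tau$. Compare $C(k,0,d)$ with $C(k,t,d)$. The two means of $Y$ differ by at most $\sqrt2/10$ in Frobenius norm, so the total variation distance is below $1/4$. The targets differ by $1/(10\sqrt n)$.

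**(ii) The feature term.** The null is $C_0=C(k,\tau,d_0)$. Draw $\xi\in\mathbb R^p$ as in Lemma 4, with $s_u-r$ nonzero entries among the last $p-r$ coordinates and
$$\|\xi\|^2=\rho^2=\psi(s_u-r,p-r)/(40n)=o(d_0^2).$$
The alternatives are
$$C_\xi=C_0+\xi\mathbf r_k^T,\qquad \Sigma_e=I-\rho^2\mathbf r_k\mathbf r_k^T .$$
They belong to $\mathcal P$ and have the same right singular vectors as $C_0$. Their matrices $T$ are diagonal by the block form of $X$. Under (5), the target increases by
$$\tau\big\{(d_k^2+\|\bar X\xi\|^2)^{1/2}-d_k\big\}\gtrsim\tau\rho^2/d_0 .$$

For the moment, give $X'$ independent standard normal entries. The matrix $Y(I-\mathbf r_k\mathbf r_k^T)$ has the same law under all these parameters and is independent of $(X',Y\mathbf r_k)$. So we need only consider $X'$ and $y=Y\mathbf r_k-d_kXe_k$.

For each of the last $n-r$ rows, the pair formed by the row of $X'$ and the entry of $y$ is standard normal under the null. Under the alternative its covariance is $I+M_\xi$, where
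$$M_\xi=\begin{pmatrix}0&\xi\\\xi^T&0\end{pmatrix}$$
and $\xi$ is restricted to its last $p-r$ coordinates. The null expectation of the product of two such likelihood ratios is
$$\det(I-M_\xi M_{\xi'})^{-1/2}=(1-\xi^T\xi')^{-1}.$$
Each of the first $r$ entries of $y$ contributes a factor $(1-\rho^4)^{-1/2}$. Hence the chi-square divergence of the mixture satisfies
$$1+\chi^2=(1-\rho^4)^{-r/2}\,\mathbb E(1-\xi^T\xi')^{-(n-r)} .$$

For $z=\tanh t$ with $|z|\le1/2$, and $1\le N\le n$,
$$\tfrac12\{(1-z)^{-N}+(1+z)^{-N}\}=\cosh^N(t)\cosh(Nt)\le\cosh(2Nt)\le\cosh(4nz).$$
The law of $\xi^T\xi'$ is symmetric, so Lemma 4 gives $1+\chi^2\le(1+o(1))e^{1/200}$. The joint laws of $(X',Y)$ are thus eventually within total variation distance $1/8$.

These joint laws have the same $X'$ marginal. By Markov's inequality, the conditional laws of $Y$ are within distance $1/4$ with probability at least $1/2$ over $X'$. By Proposition 3(b), (5) holds with probability at least $3/4$ for large enough $c$. Fix an $X'$ with both properties.

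**(iii) The response term.** Let $r\ge2$, choose $i\ne k$, and take the null $C_0=C(i,\tau,d_0)$, for which $\vartheta=0$. Draw $\xi\in\mathbb R^q$ as in Lemma 4, with $s_v-r-1$ nonzero entries among the last $q-r-1$ coordinates and
$$\|\xi\|^2=\rho^2=\psi(s_v-r-1,q-r-1)/(20n)=o(d_0^2).$$
The alternatives are $C_\xi=C_0+(e_i+e_k)\xi^T$.

Their row spaces lie in the span of $\mathbf r_1,\dots,\mathbf r_r,\xi$, on which $e_1$ has a projection of norm $\tau$. So they belong to $\mathcal P$. Their left singular vectors lie in the first $r$ coordinates, so $T=I$. Lemma 4 gives
$$1+\chi^2=\mathbb E\exp(2n\xi^T\xi')\le e^{1/200}.$$

The matrix $C_\xi C_\xi^T$ is diagonal except for the block
$$\begin{pmatrix}d_k^2+\rho^2&\rho^2\\\rho^2&d_i^2+\rho^2\end{pmatrix}.$$
Its $k$th eigenvector is $\mathbf l_k=e_k\cos\varphi+e_i\sin\varphi$, where $\varphi=o(1)$ and $\tan2\varphi=2\rho^2/(d_k^2-d_i^2)$. Since $v_k=C_\xi^T\mathbf l_k$ and $C_\xi e_1=\tau d_ie_i$,
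$$\vartheta=\tau d_i|\sin\varphi|\gtrsim\tau\rho^2/d_0 .$$

The largest of the three separations is at least a constant multiple of $\mathcal R_n$. Every parameter used has diagonal $T$. ∎

### A.6 Proof of Proposition 1

Direct substitution gives $A\Gamma^T=C$. Replacing $B$ by $B(R^TB)^{-1}$ transforms $(\Gamma,K,G,S)$ as in (A.6), and leaves $\Gamma g_k$ unchanged. After this replacement, $\Gamma=R$ and $(K,G,S)=(D^2,I,DTD)$. Thus $g_k=\pm d_kT_{kk}^{1/2}e_k$, which gives $v_k$. For $v_k^\circ$, repeat the argument with the factorization at the end of Section A.1, for which $S=D^2$. ∎

### A.7 Proof of Proposition 2

Let $M=\tilde C-C$. It has rank at most $2r$, at most $2s_u$ nonzero rows and at most $2s_v$ nonzero columns. Optimality gives
$$\|X_1M\|_F^2\le2\langle E_1,X_1M\rangle\le2\sqrt{2r}\,\|X_1M\|_F\max_{I,J}\|P_I(E_1)_J\| .$$
Here $|I|\le2s_u$, $|J|\le2s_v$, the matrix $P_I$ projects onto the span of the columns $I$ of $X_1$, and $(E_1)_J$ consists of the columns $J$ of $E_1$.

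A standard Gaussian $m_1\times m_2$ matrix has norm above $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at most $e^{-t^2/2}$. A union bound over at most $(ep/s_u)^{2s_u}(eq/s_v)^{2s_v}$ maximal pairs $(I,J)$ gives $\|X_1M\|_F=O_p(\gamma_u+\gamma_v)$. By Lemma 1 and Condition 2, $\|M\|_F$ has the same order.

For $\tilde A$, condition on $(O,E_1)$ and repeat the argument with noise $E_2B$. This matrix has $r\le s_u$ columns, and no union over columns is needed. The error is therefore $O_p(\gamma_u)$. ∎

### A.8 Proof of Proposition 3

Part (a) follows from $\|x\|_1\le\sqrt{2s_u}$ on $\mathcal S$, the triangle inequality and Hölder's inequality.

For part (b), fix unit vectors $x,y$ and matrices $M,M'\in\{I,\Sigma^{-1}\}$. Then $x^TM(\hat\Sigma-\Sigma)M'y$ is an average of independent centered variables with bounded sub-exponential norm. Bernstein's inequality [21] bounds its tail at $t\le1$ by $2e^{-c_0nt^2}$.

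Take $1/4$-nets of the unit spheres on all maximal supports. The logarithm of the number of pairs of net points is $O(s_u\log(ep/s_u))$. So the supremum over $x,y\in\mathcal S$ is $O_p(\gamma_u)$. The choices $(I,I)$, $(\Sigma^{-1},I)$ and $(\Sigma^{-1},\Sigma^{-1})$ for $(M,M')$ give Condition 2, the bound on $\mu$ and the bound on $\omega$, respectively. ∎

## B Key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Condition 2 and $\gamma_u\to0$. For each block $f$,*
$$\sup_{x,y\in\mathcal S}|x^T(\Sigma_f-\hat\Sigma)y|=O_p(\gamma_u),\qquad \sup_{x,y\in\mathcal S}|x^T\Theta(\Sigma_f-\hat\Sigma)y|=O_p(\omega\gamma_u).$$

*Proof.* For a fixed unit vector $z$ and $0<t<1$, the concentration bound for random projections [9, Lemma 2.2] gives
$$\mathbb P\big(\big|4\|O_fz\|^2-4n_f/n\big|>t\big)\le2e^{-c_0nt^2}.$$
For each index set $I$ that is a union of two sets of size $s_u$, let $V_I$ and $V_I'$ be the spans of the columns $I$ of $\bar X$ and of $\bar X\Theta^T$. There are at most $(ep/s_u)^{4s_u}$ spaces of each of the forms $V_I+V_J$ and $V_I'+V_J$. Each has dimension at most $4s_u$.

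A $1/4$-net of each unit sphere and a union bound show that $4O_f^TO_f-I$, compressed to any of these spaces, has norm $O_p(\gamma_u)$ uniformly. Both claims follow from $\Sigma_f-\hat\Sigma=\bar X^T(4O_f^TO_f-I)\bar X$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Conditions 1–2, and let the initial estimates be acceptable with $\gamma=o(d_0)$. Then*
$$\|C(I-\Pi)\|_F^2=O_p\big(r\psi(s_v,q)/n\big).$$

*Proof.* If $q\le2s_v^2$, then $\Pi=I$. Suppose that $q>2s_v^2$. The score of response $j$ is $\|\tilde L^T\Sigma_2Ce_j+\zeta_j\|$, where $\zeta_j=\tilde L^TX_2^TE_2e_j$.

By (A.5) and Lemma 1, with probability tending to one, every unit vector $x$ in the column space of $C$ satisfies
$$\|\tilde L^T\Sigma_2x\|\ge x^T\tilde L\tilde L^T\Sigma_2x\ge\rho_l/2 .$$
Let $\zeta_*$ be the $s_v^2$th largest of $\|\zeta_1\|,\dots,\|\zeta_q\|$. At least $s_v^2$ selected responses have $Ce_j=0$. So every unselected response has score at most $\zeta_*$, and therefore $\|Ce_j\|\lesssim\zeta_*+\|\zeta_j\|$.

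Given $(O,E_1)$, each $\zeta_j$ is a centered Gaussian vector in $\mathbb R^r$ whose covariance has norm $O(1/n)$. Hence $\mathbb P\{\|\zeta_j\|^2>c(r+t)/n\}\le e^{-t}$. Markov's inequality for the number of exceedances gives
$$\mathbb P\{\zeta_*^2>c(r+t)/n\}\le qe^{-t}/s_v^2 .$$
No independence across responses is used. Summing over the at most $s_v$ nonzero columns gives
$$\|C(I-\Pi)\|_F^2=O_p\big[s_v\{r+\log(q/s_v^2)\}/n\big]=O_p\big(r\psi(s_v,q)/n\big).\qquad∎$$

### B.3 Lemma 3 and its proof

For an $r\times r$ matrix $F$, define $\phi(F)\in\mathbb R^r$ by
$$\phi_k(F)=0,\qquad \phi_j(F)=\frac{d_jF_{jk}+d_kF_{kj}}{d_k^2-d_j^2}\quad(j\ne k),$$
and put
$$\mathcal L(F,F')=d_kT_{kk}^{1/2}\phi(F)+T_{kk}^{-1/2}\{e_k^TTD\phi(F)+F'_{kk}\}e_k .$$

**Lemma 3.** *Assume Condition 3 and $\rho_lI\preceq T\preceq\rho_uI$. Suppose that*
$$K=D^2+2\operatorname{sym}(DF_K),\quad DGD=D^2+2\operatorname{sym}(DF_G),\quad S=DTD+2\operatorname{sym}(DF_S),$$
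*where $\|F_K\|,\|F_G\|,\|F_S\|\le\eta\le c_0d_r$ and $c_0$ is a sufficiently small constant. Then $g_k(K,G,S)$ is well defined. For one choice of sign, $\|x-e_k\|\lesssim\eta/d_k$ and*
$$\big\|g_k(K,G,S)-d_kT_{kk}^{1/2}e_k-\mathcal L(F_K,F_S)\big\|\lesssim\beta:=\|F_G\|+\eta^2/d_r .$$
*Moreover, $\|\mathcal L(F,F')\|\lesssim\|F\|+\|F'\|$. No constant depends on $r$ or on $d_1/d_r$.*

*Proof.* Condition 3 gives
$$|d_k^2-d_j^2|\ge\delta\max(d_j,d_k)^2\qquad(j\ne k).\tag{B.1}$$
Thus $d_k\|\phi(F)\|+\|D\phi(F)\|\lesssim\|F\|$, which proves the bound on $\mathcal L$. The matrices $D^{-1}KD^{-1}$, $G$ and $D^{-1}SD^{-1}$ are within $2c_0$ of $I$, $I$ and $T$. So $K$, $G$ and $S$ are positive definite.

*Factorization.* For $\|F\|\le\eta$, put
$$W=F(D+F)^{-1},\qquad V=(I-W^TW)^{1/2},\qquad F^\sharp=V(D+F)-D .$$
Then $(D+F^\sharp)^T(D+F^\sharp)=D^2+2\operatorname{sym}(DF)$. Since $V=I-(I+V)^{-1}W^TW$,
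$$\|F^\sharp-F\|=\|(I+V)^{-1}W^TF\|\le2\|F\|^2/d_r .$$
So $K=M_1^TM_1$ and $G=M_2^TM_2$, with $M_1=D+F_K^\sharp$ and $M_2=I+F_G^\sharp D^{-1}$. Furthermore $M_1M_2^T=D+H$, where
$$H=F_K^\sharp+F_G^{\sharp T}+F_K^\sharp D^{-1}F_G^{\sharp T}=F_K+O(\beta).$$
Let $(\sigma,u,y)$ be the $k$th singular triple of $D+H$. Its singular value is simple by Weyl's inequality. Since $KG=M_2^{-1}(D+H)^T(D+H)M_2$, we have
$$x=M_2^{-1}y,\qquad Gx=M_2^Ty .$$

*Expansion of $y$.* By (A.2), $|\sigma-d_k|\lesssim\eta$ and $\|u-e_k\|+\|y-e_k\|\lesssim\eta/d_k$. In coordinates $j\ne k$, the equations $(D+H)y=\sigma u$ and $(D+H)^Tu=\sigma y$ therefore read
$$d_jy_j-d_ku_j=-H_{jk}+\varepsilon_j,\qquad d_ju_j-d_ky_j=-H_{kj}+\varepsilon_j',$$
with $\|\varepsilon\|+\|\varepsilon'\|\lesssim\eta^2/d_k$. Eliminating $u_j$ gives
$$y_j=\phi_j(H)-\frac{d_j\varepsilon_j+d_k\varepsilon_j'}{d_k^2-d_j^2}.$$
Also $y_k=1-\|y-e_k\|^2/2$. With $\phi=\phi(F_K)$, it follows from (B.1) that
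$$d_k\|y-e_k-\phi\|+\|D(y-e_k-\phi)\|\lesssim\beta .$$

*Expansion of $g_k$.* We have $\|D^{-1}y\|\le d_k^{-1}+\|y-e_k\|/d_r\lesssim d_k^{-1}$. Hence
$$x=y-M_2^{-1}F_G^\sharp D^{-1}y=e_k+\phi+O(\beta/d_k),$$
$$z:=DGx=Dy+F_G^{\sharp T}y=d_ke_k+D\phi+O(\beta).$$
In particular, $D^{-1}z=e_k+O(\eta/d_r)$. Therefore
$$x^TGSGx=z^TTz+2z^TF_SD^{-1}z=d_k^2T_{kk}+2d_k\{e_k^TTD\phi+(F_S)_{kk}\}+O(d_k\beta).$$
Its square root is
$$d_kT_{kk}^{1/2}+T_{kk}^{-1/2}\{e_k^TTD\phi+(F_S)_{kk}\}+O(\beta).$$
Multiplying by the expansion of $x$ proves the lemma. ∎

### B.4 Lemma 4 and its proof

The following calculation is standard; compare [3, 8].

**Lemma 4.** *Let $\xi,\xi'\in\mathbb R^m$ be independent. Each has a uniformly chosen support of size $s$, with entries $\pm\rho/\sqrt s$ of independent uniform signs. If $\lambda\rho^2=\psi(s,m)/10$, then $\mathbb E\exp(\lambda\xi^T\xi')\le e^{1/200}$.*

*Proof.* Put $t=\log(1+\sqrt m/s)$, and let $N$ be the size of the intersection of the two supports. Averaging over the signs shows that the expectation equals $\mathbb E\{\cosh(t/10)\}^N$.

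The hypergeometric variable $N$ is dominated in convex order by a binomial variable with parameters $(s,s/m)$ [14, Theorem 4]. So the expectation is at most
$$\exp\big[(s^2/m)\{\cosh(t/10)-1\}\big].$$
Finally,
$$\cosh(t/10)-1\le\frac{\cosh t-1}{100}\le\frac{(e^t-1)^2}{200}=\frac m{200s^2}.\qquad∎$$
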